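\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Cube-Root Generalization Bound for\\ Stability-Regularized Cross-Validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how well the test error of a refitted model is controlled by its $k$-fold cross-validation error and by the stability observed on the training sample. Cory-Wright and G\'omez proved a bound of this kind with a sampling term of order $\sqrt{k/n}$. This is the accuracy of a single held-out fold, however stable the fit appears, and it is vacuous for leave-one-out. Up to logarithms, we replace this term by the smaller of itself and
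\[
N^{-1/2}+\bigl(\rho(N)\,k/n\bigr)^{1/3}+(k/n)^{3/4}.
\]
Here $N$ is an effective sample size set by the observed stability, and $\rho$ is the Rademacher complexity of the changes in loss that deleting a fold can cause. These changes may be large, no condition is placed on the class of fitted models, and no further models are fitted. A companion bound in expectation has neither the logarithms nor the last term, and it covers leave-one-out. We also construct learners for which the cube-root term is attained up to a factor of order $\log^2 n$.
\end{abstract}

\section{Introduction}
Cross-validation scores a model by refitting it $k$ times, each time without one fold of the data. The same fits also show how much the model moves when a fold is removed. \citet{cg2025} call this the \emph{empirical hypothesis stability} and use it as a penalty in hyperparameter selection. Their main theorem supports this rule. It bounds the test error of every candidate by its cross-validation error, plus an upper confidence limit for its stability, plus a sampling term of order $\sqrt{k/n}$.

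The two corrections pull in opposite directions. Smaller folds usually make a model more stable, but they inflate the sampling term, which treats the $k$ validation scores as if they were one. One might hope that $k$ nearly identical models, tested on disjoint folds, are as good as one model tested on all $n$ observations. The difficulty is that the models may agree by luck, and a rule that selects for agreement seeks out such luck. Classical stability theory avoids this difficulty by assuming that the learner is stable on all samples, or on average. This leads us to ask: \emph{can stability that is merely observed on the sample reduce the sampling error of cross-validation, and by how much?}

We show that it can, and we determine the rate. The bound of \citet{cg2025} already depends on the complexity of the \emph{increments}, by which we mean the changes in the loss function that deleting a fold can produce. They use this complexity to estimate stability. We show that, once the signs of the increments are kept, it also limits the damage that lucky agreement can do. If the increments form a class of dimension $d$ and the confidence limit for stability is $q$, our cube-root term is of order
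\begin{equation}\label{eq:intro}
\sqrt{k/n}\;\bigl[d\,(q+1/k)\bigr]^{1/6}
\end{equation}
up to logarithms. Thus observed stability now enters the sampling term as a multiplicative factor.

\subsection{Literature Review}
Four lines of work are relevant: (i) guarantees for arbitrary learners, (ii) guarantees under assumed stability, (iii) bounds that combine stability with complexity, and (iv) the techniques on which our proofs draw.

For an arbitrary learner, averaging over folds is no worse than using one fold, by a convexity argument that goes back to \citet{hoeffding1963} and \citet{blum1999}. \citet{nachum2025} show that it can be no better: some learners have a mean squared cross-validation error of order $k/n$; see also \citet{nachum2026}. The closest result to ours is the generalization bound of \citet{cg2025}, restated in \eqref{eq:old}. We keep their setting and their relative-entropy treatment of the stability term.

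A second line obtains faster rates by assuming stability. Stability in expectation gives variance bounds \citep{rogers1978,be2002,kumar2013}, central limit theorems \citep{bayle2020} and, with higher moments, exponential tails \citep{abou2017}. Under uniform stability, the bounds of \citet{fv2019} and \citet{bkz2020} were recently freed of their last logarithm by \citet{nguyen2026}, and \citet{dewasurendra2026} gives a matching lower bound. \citet{kutin2002} allow stability to fail on a rare set of samples. All of these results need increments that are small, at least typically. Our increments may be of order one on a constant fraction of samples.

A third line brings in complexity. \citet{kearns1997} and \citet{cornec2010} analyze cross-validation for empirical risk minimizers over a VC class. \citet{liu2017} show that a stable learner effectively searches a small class, and \citet{foster2019} study learners that select from a stable, data-dependent class. We assume neither a small class of models nor a stable first stage. Instead, our proof extracts a stable part and a simple part from the learner.

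Finally, we borrow several ideas. Splitting a function into a structured part and a residual that is nearly orthogonal to a class of tests is the weak regularity method \citep{frieze1999,ttv2009}. We smooth the split with auxiliary Rademacher samples, as in follow-the-perturbed-leader and random playout \citep{kalai2005,rakhlin2012,haghtalab2022}. Our treatment of the stable part telescopes over growing held-out sets, in the spirit of \citet{fv2019} and \citet{bkz2020}, and averages over permutations, as do \citet{bax2014}. Our lower bound uses noise-resistant rounding \citep{kindler2008,hopkins2024}, implemented with the Poisson coupling of \citet{angel2019}.

\subsection{Contributions and Structure}
We make three contributions. First, Theorem~\ref{thm:main} gives a high-probability bound that is never larger than that of \citet{cg2025}, and whose sampling term is smaller by a power of $k$ when the increments are simple, the fit is observed to be stable, and the folds are not too small. It also replaces their worst-fold stability by the average over folds. Second, Theorem~\ref{thm:mean} and Corollary~\ref{cor:loo} give bounds that remain informative for leave-one-out. Third, Theorem~\ref{thm:lower} shows that the cube-root term is optimal up to logarithms.

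Section~\ref{sec:upper} states the upper bounds and Section~\ref{sec:lower} states the lower bounds. The appendices contain the proofs.

\section{Generalization From Observed Stability}\label{sec:upper}
Section~\ref{ssec:setup} fixes notation and defines the increment radius. Section~\ref{ssec:main} states the main bound, and Section~\ref{ssec:loo} treats small folds. Throughout, $C$ denotes a universal constant whose value may change between occurrences, and all suprema are assumed to be measurable.

\subsection{Setup and the Increment Radius}\label{ssec:setup}
Let $S=(Z_1,\dots,Z_n)$ be i.i.d.\ from a distribution $P$ on $\cZ$, with empirical measure $P_n$. Write $Pu=\int u\,dP$. Fix a partition $\cN_1,\dots,\cN_k$ of $[n]$ into $k\ge2$ folds of sizes $m_j$, and let $m:=\max_jm_j$. We assume $m\le2\min_jm_j$, which holds for the usual split into nearly equal parts. Hence
\begin{equation}\label{eq:balance}
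n/k\le m\le 2n/k,\qquad m_j\ge n/(2k).
\end{equation}
Losses lie in $[0,1]$; any other bounded range is handled by rescaling.

Let $\Theta$ be a fixed finite set of hyperparameters. For $\theta\in\Theta$ and a training set $T\in\cZ^n$, let $f_T:\cZ\to[0,1]$ be the loss function of the model fitted to $T$. Let $f_{T,j}$ be that of the model fitted without fold $j$. The only property of the learner that we use is that $f_{T,j}$ does not depend on the entries of $T$ in fold $j$. We suppress $\theta$ where possible and abbreviate $f:=f_S$ and $f_j:=f_{S,j}$. The test error and the cross-validation error are
\[
R(\theta):=Pf,\qquad h(\theta):=\frac1n\sum_{j=1}^k\sum_{i\in\cN_j}f_j(Z_i).
\]
The empirical hypothesis stability of \citet{cg2025} and its fold average are
\[
\hat\mu(\theta):=\max_jP_n|f-f_j|,\qquad
\bar\mu(\theta):=\sum_{j=1}^k\frac{m_j}{n}P_n|f-f_j|\le\hat\mu(\theta).
\]

\begin{definition}\label{def:radius}
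Fix a set $\cT\subseteq\cZ^n$ of training sets, independently of the data. The \emph{increment class} of $\theta$ is $\cV_\theta:=\{f_T-f_{T,j}:T\in\cT,\ j\in[k]\}$. Its \emph{increment radius} at sample size $N$ is
\[
\rho_\theta(N):=\E\sup_{v\in\cV_\theta}\Bigl|\frac1N\sum_{i=1}^N\varepsilon_iv(Z_i)\Bigr|,
\]
where the $Z_i\sim P$ and the uniform signs $\varepsilon_i$ are all independent.
\end{definition}

The default choice is $\cT=\cZ^n$. Our results also allow $\cT$ to omit very unlikely training sets, which can only decrease the radius.

Let $D_{\rm kl}$ be the relative entropy between Bernoulli distributions, and let $q_+(a,c):=\sup\{q\in[a,1]:D_{\rm kl}(a\|q)\le c\}$. This function is nondecreasing and concave in $a$ \citep{cg2025}. Fix $\delta\in(0,1)$, put $L:=\log(2k|\Theta|/\delta)$, and let $c$ be any deterministic number with
\begin{equation}\label{eq:c}
\PP\Bigl\{\sup_{\theta\in\Theta}\ \sup_{v\in\cV_\theta}D_{\rm kl}\bigl(P_n|v|\,\big\|\,P|v|\bigr)>c\Bigr\}\le\delta/2 .
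\end{equation}
For $\cT=\cZ^n$, this is the radius $c_\Theta(\delta/2)$ of \citet{cg2025}. Their main theorem states that, with probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
\begin{equation}\label{eq:old}
R(\theta)\le h(\theta)+q_+(\hat\mu(\theta),c)+\sqrt{\frac{kL}{2n}} .
\end{equation}

Both $c$ and $\rho_\theta$ measure uniform convergence over the increments. The first looks at $|v|$ and the second at $v$. If each $\cV_\theta$ has at most $e^d$ elements, then $c=(d+\log(4|\Theta|/\delta))/n$ is valid and $\rho_\theta(N)\le\sqrt{2(d+\log2)/N}$. Neither radius asks the models themselves to be simple. For instance, take binary responses, predictions in $[0,1]$ and the absolute loss. If deleting a fold changes the predictor by an element of the absolutely convex hull of a class of VC dimension $d$, then $\rho_\theta(N)\le C\sqrt{d/N}$, however many base classifiers the predictor combines.

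\subsection{Generalization Bound}\label{ssec:main}
For $\nu\in[0,1]$, define the \emph{effective sample size}
\[
N(\nu):=\Bigl\lceil\frac{n}{1+k\nu}\Bigr\rceil .
\]
It equals $n$ under perfect stability and falls to about one fold at $\nu=1$. The following is our main result (proof in Appendix~\ref{app:main}).

\begin{theorem}\label{thm:main}
Suppose that $\PP(S\notin\cT)\le\delta/(n^3|\Theta|)$, which is automatic for $\cT=\cZ^n$. With probability at least $1-\delta$, every $\theta\in\Theta$ satisfies, with $q=q(\theta):=q_+(\bar\mu(\theta),c)$,
\begin{equation}\label{eq:new}
R(\theta)\le h(\theta)+q+\min\Bigl\{\sqrt{\frac{kL}{2n}},\ C\,\Gamma_\theta(q)\Bigr\},
\end{equation}
where
\[
\Gamma_\theta(q):=\sqrt{\frac{L}{N(q)}}+\Bigl(\rho_\theta\bigl(N(q)\bigr)\,\frac{kL\log k}{n}\Bigr)^{1/3}+\Bigl(\frac{kL}{n}\Bigr)^{3/4}.
\]
\end{theorem}

On every sample, the right-hand side of \eqref{eq:new} is at most that of \eqref{eq:old}, and its random terms come from the same $k+1$ fits. It is nondecreasing in $\bar\mu(\theta)$, so observed stability now lowers both corrections. The theorem also applies to the nested procedure of \citet{cg2025}, by treating each select-then-refit policy as one candidate.

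To see the size of the gain, suppose that $\rho_\theta(N)\le\sqrt{d/N}$ for all $N$, and ignore logarithms. The cube-root term is then at most \eqref{eq:intro}. If $d$ is fixed and both stability terms are of order $1/k$, the total corrections are of order
\[
\frac1k+\frac{k^{1/2}}{\sqrt n}\quad\text{in \eqref{eq:old}},\qquad
\frac1k+\frac{k^{1/3}}{\sqrt n}+\Bigl(\frac kn\Bigr)^{3/4}\quad\text{in \eqref{eq:new}}.
\]
The first is at least of order $n^{-1/3}$ for every $k$. The second is of order $n^{-3/8}$ at $k\asymp n^{3/8}$. We have not optimized $C$, so this gain concerns the rate as $k$ grows.

The idea of the proof is to project each loss function onto $K$ times the absolutely convex hull of the increments. The projection lies in a class of radius $K\rho$. The residual has inner product $O(1/K)$ with every increment. This forces it to move by only $O(K^{-1/2})$ when a fold is deleted, even if the model itself jumps. Cross-validation of the residual therefore has an error of order $n^{-1/2}+\sqrt{k/(nK)}$, and balancing this against $K\rho$ gives the cube root. Observed stability is needed only to compare the projections of $f$ and $f_j$ on fold $j$.

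\subsection{Small Folds and Leave-One-Out}\label{ssec:loo}
The last term of $\Gamma_\theta$ is small only if the folds have many more than $L$ observations. This restriction disappears in expectation. Define the sampling error and the realized mean-square stability by
\begin{equation}\label{eq:W}
W:=\sum_{j=1}^k\frac{m_j}{n}Pf_j-h(\theta),\qquad
\eta^2:=\sum_{j=1}^k\frac{m_j}{n}P(f-f_j)^2 .
\end{equation}
Both are functions of the sample. The next two results are also proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:mean}
Fix $\theta\in\Theta$ and $\nu\in[0,1]$, and suppose that $\PP(S\notin\cT)\le1/k$. Then
\[
\E\bigl[\,|W|\,\one\{\eta^2\le\nu\}\bigr]\le C\Bigl[\frac1{\sqrt n}+\Bigl(\rho_\theta\bigl(N(\nu)\bigr)\frac kn\Bigr)^{1/3}\Bigr].
\]
\end{theorem}

\begin{corollary}\label{cor:loo}
In the setting of Theorem~\ref{thm:main}, let $k=n$ and fix $\nu\in[0,1]$. With probability at least $1-\delta$, every $\theta$ with $q(\theta)\le\nu$ satisfies
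\[
R(\theta)\le h(\theta)+q(\theta)+\frac{C|\Theta|}{\delta}\Bigl[\frac1{\sqrt n}+\rho_\theta\bigl(N(\nu)\bigr)^{1/3}\Bigr].
\]
\end{corollary}

If $\rho_\theta(N)\le\sqrt{d/N}$, the bracket is at most $n^{-1/2}+[d(\nu+1/n)]^{1/6}$, which vanishes whenever $d(\nu+1/n)\to0$. By contrast, the last term of \eqref{eq:old} diverges when $k=n\to\infty$.

\section{Tightness of the Cube-Root Term}\label{sec:lower}
We now show that the balance behind the cube root reflects how learners can behave. In this section $n=km$, the folds are consecutive groups of $m$ observations, and $|\Theta|=1$. Let $\Lambda:=C_0\log n$, where $C_0$ is a sufficiently large universal constant. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\nu\in[0,1]$ and $\sigma^2:=k/(1+k\nu)$. Let $B$ be an integer with $1\le B\le\sigma/\Lambda^2$, and put $\varrho:=5(B^3m)^{-1/2}$. There are a distribution, a deterministic learner and a set $\cT$ with $\PP(S\notin\cT)\le n^{-6}$ such that $\rho_\theta(N(\nu))\le\varrho$ and, with probability at least $3/4$,
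\[
\eta^2\le\nu\qquad\text{and}\qquad
R(\theta)-h(\theta)=W\ge\frac{1}{3\Lambda^2\sqrt{Bm}}\ge\frac1{6\Lambda^2}\Bigl(\varrho\,\frac kn\Bigr)^{1/3}.
\]
If $\nu=0$, then $f_1=\dots=f_k=f$ on this event, so that $\hat\mu(\theta)=0$.
\end{theorem}

Thus Theorem~\ref{thm:mean} is sharp up to a factor of order $\log^2n$. To interpret the range of $B$, note that the dimension $d:=N(\nu)\varrho^2$ is of order $\sigma^2/B^3$. When $\sigma\ge\Lambda^6$, it takes every value in $[1,\sigma^2]$ up to a constant factor. This is the whole range of $d\ge1$ in which \eqref{eq:intro}, with $q=\nu$, improves on $\sqrt{k/n}$.

The same instances attain Theorem~\ref{thm:main}. Take $\nu=0$, $\delta=1/2$ and $n\ge k^5$. The construction has at most $k3^{k^2}$ increments, so we may take $c\le Ck^2/n$. On the event of Theorem~\ref{thm:lower} we have $q=1-e^{-c}\le c$. Hence $N(q)$ is of order $n$, and $q$ and $(k/n)^{3/4}$ are $O(n^{-3/5})$. The whole correction in \eqref{eq:new} is then at most $(\varrho k/n)^{1/3}$ times a power of $\log n$.

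A small modification of the construction explains why Definition~\ref{def:radius} keeps the signs of the increments. The unsigned radius $c$ alone cannot give a polynomial gain.

\begin{corollary}\label{cor:signs}
If $k\ge36\Lambda^4$, there is a learning problem in which $c=0$ satisfies \eqref{eq:c} with $\cT=\cZ^n$ and, with probability at least $1/2$, both $\hat\mu(\theta)=0$ and $R(\theta)-h(\theta)\ge\sqrt{k/n}/(6\Lambda^2)$.
\end{corollary}

\section{Conclusion}
Stability observed on the sample reduces the sampling error of cross-validation when the changes caused by deleting a fold are simple, even if they are not small. The resulting rate is $(\rho k/n)^{1/3}$, with the radius evaluated at a sample size set by the observed stability, and it is optimal up to logarithms.

Several questions remain. We do not know whether the term $(kL/n)^{3/4}$ and the factor $\log k$ in Theorem~\ref{thm:main} can be reduced. Our lower bound omits a set of training sets of probability at most $n^{-6}$ and, when $m>1$, uses a learner that depends on the order of the observations. Finally, Corollary~\ref{cor:signs} uses a loss with three values, so the unsigned radius may still suffice for the zero-one loss.

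\appendix
\section*{Supplementary Material}

\section{Proofs Omitted From Section~\ref{sec:upper}}
For a function $u$ on $\cZ$, write
\[
D_j(u):=\sum_{i\in\cN_j}\bigl(Pu-u(Z_i)\bigr),\qquad D(u):=\sum_{j=1}^kD_j(u),
\]
so that $nW=\sum_jD_j(f_j)$. By Jensen's inequality, $\rho(N)$ is nonincreasing in $N$ and $N\rho(N)$ is nondecreasing.

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:mean} and Corollary~\ref{cor:loo}}\label{app:main}
All three results follow from one proposition, which we prove in Appendix~\ref{app:prop}.

\begin{proposition}\label{prop:key}
Fix $\theta$, an integer $1\le J\le n/m$, and numbers $\varrho>\rho(Jm)$ and $\alpha>\PP(S\notin\cT)$.
\begin{itemize}
\item[(a)] If $\alpha\le2/k$, then $\E[|W|\one\{\eta^2<2/J\}]\le C[n^{-1/2}+(\varrho k/n)^{1/3}]$.
\item[(b)] If $x\ge\log k$ and $n\alpha e^x\le64$, then
\[
\PP\Bigl\{\eta^2<\frac2J,\ \ W>C\Bigl[\sqrt{\frac{x}{Jm}}+\Bigl(\frac{\varrho kx\log k}{n}\Bigr)^{1/3}+\Bigl(\frac{kx}{n}\Bigr)^{3/4}\Bigr]\Bigr\}\le4ke^{-x}.
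\]
\end{itemize}
\end{proposition}

Letting $\varrho$ decrease shows that both parts also hold with $\varrho=\rho(Jm)$. For $\nu\in[0,1]$, let $J_\nu:=\min\{\lfloor n/m\rfloor,\lfloor1/\nu\rfloor\}$, with $1/0=\infty$. By \eqref{eq:balance}, $2J_\nu m\ge\min\{n,m/\nu\}\ge n/(1+k\nu)$. Therefore
\begin{equation}\label{eq:J}
\nu<2/J_\nu,\qquad 2J_\nu m\ge N(\nu),\qquad \rho(J_\nu m)\le2\rho(2J_\nu m)\le2\rho(N(\nu)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first reduce the claim to a bound on $W$, and then bound $W$ in two ways.

Outside an event of probability at most $\delta/8+\delta/2$, we have $S\in\cT$ and the supremum in \eqref{eq:c} is at most $c$. Then $P|f-f_j|\le q_+(P_n|f-f_j|,c)$ for all $j$ and $\theta$. Concavity gives $\sum_j(m_j/n)P|f-f_j|\le q$. Since $|f-f_j|\le1$, it follows that
\begin{equation}\label{eq:reduce}
R(\theta)\le h(\theta)+q+W\qquad\text{and}\qquad\eta^2\le q\qquad\text{for all }\theta\in\Theta .
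\end{equation}

For the first bound, let $p_j:=\sqrt{m_j}/\sum_l\sqrt{m_l}$. Jensen's inequality, Hoeffding's lemma applied conditionally on the data outside fold $j$, and Cauchy--Schwarz give
\[
\E e^{\lambda W}\le\sum_jp_j\,\E\exp\Bigl(\frac{\lambda D_j(f_j)}{np_j}\Bigr)
\le\exp\Bigl(\frac{\lambda^2(\sum_l\sqrt{m_l})^2}{8n^2}\Bigr)\le\exp\Bigl(\frac{\lambda^2k}{8n}\Bigr).
\]
Hence $W\le\sqrt{kL/(2n)}$ for all $\theta$, except with probability $|\Theta|e^{-L}\le\delta/4$.

For the second bound, take $x:=\log(32k^2|\Theta|/\delta)\le4L$ and $\alpha:=2\delta/(n^3|\Theta|)$. Then $n\alpha e^x=64k^2/n^2\le64$. Apply Proposition~\ref{prop:key}(b) to every $\theta$ and to each of the at most $k$ values of $J$. The union of the exceptional events has probability at most $4k^2|\Theta|e^{-x}=\delta/8$. Off this union we may choose $J=J_{q(\theta)}$, and \eqref{eq:J} and \eqref{eq:reduce} give $W\le C\Gamma_\theta(q)$. The failure probabilities sum to at most $\delta$.
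\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean} and Corollary~\ref{cor:loo}]
The theorem is Proposition~\ref{prop:key}(a) with $J=J_\nu$ and $\alpha=2/k$, combined with \eqref{eq:J}. For the corollary, apply Markov's inequality to $|W|\one\{\eta^2\le\nu\}$ at level $\delta/(4|\Theta|)$ for each $\theta$, and use \eqref{eq:reduce}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:key}}\label{app:prop}
We use two published inequalities. The first is the contraction principle with offsets \citep[Lemma~5]{meir2003}. For a $1$-Lipschitz $\phi:\mathbb R\to\mathbb R$ and any bounded set of pairs $(a,b)\in\mathbb R^N\times\mathbb R$,
\begin{equation}\label{eq:contract}
\E\sup_{(a,b)}\Bigl\{b+\sum_i\varepsilon_i\phi(a_i)\Bigr\}\le\E\sup_{(a,b)}\Bigl\{b+\sum_i\varepsilon_ia_i\Bigr\}.
\end{equation}
The second is the concentration inequality of \citet{bousquet2002}. Let $U=\sup_u\sum_{i\le N}(Pu-u(Z_i))$ over a separable class with $|u|\le b$ and $Pu^2\le a^2$. Then, for every $x>0$,
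\begin{equation}\label{eq:bousquet}
\PP\bigl\{U>2\E U+C(a\sqrt{Nx}+bx)\bigr\}\le e^{-x}.
\end{equation}
For a single function, $\E U=0$ and this is Bernstein's inequality.

\paragraph{Reduction to a finite space.}
It suffices to prove the proposition for finitely supported $P$. To see this, let $P'$ be the empirical measure of $M$ independent draws from $P$. Given $P'$, sample $n$ of these $M$ points with replacement, and define $(W',\eta')$ by \eqref{eq:W} with $P'$ in place of $P$.

The radius of $\cV_\theta$ at size $Jm$ under $P'$ and the probability $(P')^n(\cT^c)$ are V-statistics with bounded kernels. As $M\to\infty$, they converge in probability to $\rho(Jm)$ and $\PP(S\notin\cT)$. So $P'$ satisfies the strict inequalities in the hypotheses with probability tending to one.

With probability tending to one, the $n$ sampled indices are also distinct. In that case the sample has law $P^n$ and is independent of the other $M-n$ points. The law of large numbers for those points shows that $(W',\eta')$ converges in distribution to $(W,\eta)$. The integrand in (a) is a nonnegative lower semicontinuous function of $(W,\eta)$, and the event in (b) is open. Both bounds therefore pass to the limit.

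\paragraph{The splitting lemma.}
From now on $\cZ$ is finite and $P$ has full support. Let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ denote the inner product and norm of $L^2(P)$. Let $\cC$ be the convex hull of $\{0\}\cup\cV_\theta\cup(-\cV_\theta)$, and let $\cB$ be the set of functions $\cZ\to[-\frac12,\frac12]$. We prove the next lemma in Appendix~\ref{app:split}.

\begin{lemma}\label{lem:split}
For every $K>0$ there is a deterministic map $s:\cB\to K\cC$ such that, with $r(g):=g-s(g)$, the following hold for all $g,g'\in\cB$.
\begin{itemize}
\item[(i)] $\|s(g)-s(g')\|\le\|g-g'\|$ and $\|r(g)\|\le3/2$.
\item[(ii)] If $g-g'\in b\,\cC$ for some $b\ge0$, then $\|r(g)-r(g')\|^2\le3b/K$.
\item[(iii)] For every fixed $g$, every fold $j$ and every $1$-Lipschitz $\phi:\mathbb R\to\mathbb R$, the variable
\[
U_j(g,\phi):=\sup_{g'\in\cB}\bigl\{D_j\bigl(\phi\circ s(g)-\phi\circ s(g')\bigr)-K\varrho mJ\|g'-g\|^2\bigr\}\ge0
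\]
has mean at most $2K\varrho m$.
\end{itemize}
\end{lemma}

Put $g:=f-\frac12$ and $g_j:=f_j-\frac12$, so that $nW=\sum_jD_j(g_j)$. Since $g_j$ is independent of fold $j$, part (iii) applies to $U_j(g_j,\phi)$ conditionally on the other folds. By \eqref{eq:balance},
\begin{equation}\label{eq:sumsq}
J\sum_j\|g-g_j\|^2\le2kJ\eta^2\le4k\qquad\text{on }\{\eta^2<2/J\}.
\end{equation}

We also need hybrid samples. Let $S'$ be an independent copy of $S$. For $I\subseteq[k]$, let $S^I$ be $S$ with the folds in $I$ taken from $S'$. Put $g_{\{j\}}:=g_j$, and put $g_I:=f_{S^I}-\frac12$ when $|I|\ge2$. Each $S^I$ has law $P^n$, and $g_I$ does not depend on the folds of $S$ indexed by $I$. For $I\ne\emptyset$ and $I'=I\cup\{l\}$ with $l\notin I$,
\begin{equation}\label{eq:hybrid}
S^I,S^{I'}\in\cT\quad\Longrightarrow\quad g_I-g_{I'}\in3\cC .
\end{equation}
Indeed, $f_{S^I,l}=f_{S^{I'},l}$, so $f_{S^I}-f_{S^{I'}}\in2\cC$. When $I=\{j\}$, the function $f_j=f_{S^I,j}$ differs from $f_{S^I}$ by one more increment.

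\begin{proof}[Proof of Proposition~\ref{prop:key}(a)]
We bound the three terms of
\[
nW=\sum_jD_j(r(g_j))+\sum_jD_j\bigl(s(g_j)-s(g)\bigr)+D(s(g))
\]
in reverse order. By symmetrization and $Jm\le n$, we have $\E|D(s(g))|\le2nK\rho(n)\le2nK\varrho$.

On $\{\eta^2<2/J\}$, inequality \eqref{eq:sumsq} bounds the absolute value of the second term by
\[
\sum_j\bigl[U_j(g_j,\mathrm{id})+U_j(g_j,-\mathrm{id})\bigr]+4kmK\varrho .
\]
This has mean at most $8kmK\varrho\le16nK\varrho$.

For the first term, write $r_j:=r(g_j)$ and $r_{jl}:=r(g_{\{j,l\}})$. By Lemma~\ref{lem:split}(i), $\E D_j(r_j)^2\le9m_j/4$. For $j\ne l$, the variable $D_j(r_{jl})$ does not depend on fold $l$, while $D_l(r_l)$ and $D_l(r_{jl})$ have mean zero given everything outside fold $l$. The same holds with $j$ and $l$ exchanged. Hence
\[
\E[D_j(r_j)D_l(r_l)]=\E[D_j(r_j-r_{jl})D_l(r_l-r_{jl})].
\]
By \eqref{eq:hybrid} and Lemma~\ref{lem:split}, $\|r_j-r_{jl}\|^2$ is at most $9/K$ outside an event of probability $2\alpha$, and it is always at most $9$. Since $r_j-r_{jl}$ is independent of fold $j$, Cauchy--Schwarz bounds the last display by $m(9/K+18\alpha)$. Using $\alpha\le2/k$, we obtain
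\[
\E\Bigl(\frac1n\sum_jD_j(r_j)\Bigr)^2\le\frac9{4n}+\frac{2k}{n}\Bigl(\frac9K+18\alpha\Bigr)\le C\Bigl(\frac1n+\frac{k}{nK}\Bigr).
\]
Altogether, $\E[|W|\one\{\eta^2<2/J\}]\le C[n^{-1/2}+\sqrt{k/(nK)}+K\varrho]$. Take $K=(k/n)^{1/3}\varrho^{-2/3}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key}(b)]
Since $W\le1$, we may assume $kx\le n$. The functions $r(g)$ and $s(g)$ can take large values, so we clip them. Let $A\ge1$, and let $\phi$ be the projection of $\mathbb R$ onto $[-A,A]$. For $u\in\cB$, define
\[
\tilde s(u):=\phi\circ s(u),\qquad\tilde r(u):=\phi\circ r(u),\qquad e(u):=u-\tilde s(u)-\tilde r(u).
\]
Then $nW=T_1+T_2+T_3+T_4$, where
\[
T_1=\sum_jD_j(e(g_j)),\quad T_2=D(\tilde s(g)),\quad T_3=\sum_jD_j\bigl(\tilde s(g_j)-\tilde s(g)\bigr),\quad T_4=\sum_jD_j(\tilde r(g_j)).
\]

\emph{Step 1: the clipping error.} Since $\phi$ is odd and $1$-Lipschitz, $|\tilde s(u)+\tilde r(u)|\le|u|\le\frac12$ pointwise. Hence $|e(u)|\le1$. Where $|r(u)|\le A/2$, neither function is clipped and $e(u)=0$. Thus $Pe(u)^2\le9/A^2$, by Lemma~\ref{lem:split}(i) and Markov's inequality. Applying \eqref{eq:bousquet} conditionally to each fold gives, except with probability $ke^{-x}$,
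\begin{equation}\label{eq:T1}
T_1\le Ck\bigl(\sqrt{mx}/A+x\bigr).
\end{equation}

\emph{Step 2: the simple part of the refitted model.} The function $\tilde s(g)$ lies in the fixed class $\{\phi\circ u:u\in K\cC,\ \|u\|\le2\}$. By symmetrization and \eqref{eq:contract}, the supremum of $D$ over this class has mean at most $2nK\varrho$. By \eqref{eq:bousquet}, except with probability $e^{-x}$,
\begin{equation}\label{eq:T2}
T_2\le C\bigl(nK\varrho+\sqrt{nx}+Ax\bigr).
\end{equation}

\emph{Step 3: the change in the simple part.} Condition on the data outside fold $j$, and let
\[
V_j:=\sup_{g'\in\cB}D_j\Bigl(\frac{\tilde s(g_j)-\tilde s(g')}{1+J\|g'-g_j\|^2}\Bigr).
\]
We have $0\le V_j\le U_j(g_j,\phi)+K\varrho m$, so $V_j$ has conditional mean at most $3K\varrho m$. The functions in this supremum are bounded by $2A$, and they have norm at most $J^{-1/2}$ by Lemma~\ref{lem:split}(i). By \eqref{eq:bousquet}, we have $\max_jV_j\le C(K\varrho m+\sqrt{mx/J}+Ax)$ except with probability $ke^{-x}$. If also $\eta^2<2/J$, then \eqref{eq:sumsq} gives
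\begin{equation}\label{eq:T3}
T_3\le\sum_jV_j\bigl(1+J\|g-g_j\|^2\bigr)\le Ck\bigl(K\varrho m+\sqrt{mx/J}+Ax\bigr).
\end{equation}

\emph{Step 4: the stable part.} We write $T_4$ as an average of martingales. Let $\E_\pi$ denote the average over permutations $\pi$ of $[k]$. Put $I_t:=\{\pi(1),\dots,\pi(t)\}$, $u_t:=\tilde r(g_{I_t})$ and
\[
H_t:=\frac kt\,\E_\pi\sum_{a\le t}D_{\pi(a)}(u_t).
\]
Then $H_1=T_4$ and $H_k=D(u_k)$, where $u_k$ depends only on $S'$. Given $I_{t+1}$, the set $I_t$ is a uniform subset of size $t$. Hence $H_{t+1}=(k/t)\,\E_\pi\sum_{a\le t}D_{\pi(a)}(u_{t+1})$. Telescoping and exchanging the sums gives
\begin{equation}\label{eq:telescope}
T_4=D(u_k)+k\,\E_\pi\sum_{a=1}^{k-1}D_{\pi(a)}(\psi_a),\qquad\psi_a:=\sum_{t=a}^{k-1}\frac{u_t-u_{t+1}}{t}.
\end{equation}
Summation by parts yields
\[
\psi_a=\sum_{t=a+1}^{k-1}\frac{u_a-u_t}{t(t-1)}+\frac{u_a-u_k}{k-1}.
\]
The weights sum to $1/a$, so $|\psi_a|\le2A/a$. Suppose that $S^{I_1},\dots,S^{I_k}$ all lie in $\cT$. For $t>a$, we then have $g_{I_a}-g_{I_t}\in3(t-a)\cC$ by \eqref{eq:hybrid}, so Lemma~\ref{lem:split}(ii) gives $\|u_a-u_t\|\le3\sqrt{(t-1)/K}$. Since $1/(t\sqrt{t-1})\le2/\sqrt{t-1}-2/\sqrt t$, it follows that
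\begin{equation}\label{eq:psi}
\|\psi_a\|^2\le\frac{36}{Ka}.
\end{equation}

Let $\psi_a'$ equal $\psi_a$ when \eqref{eq:psi} holds, and let it be zero otherwise. For fixed $\pi$, the function $\psi'_a$ depends only on $S'$ and the folds $\pi(a+1),\dots,\pi(k)$. Reveal $S'$ and then the folds in the order $\pi(k),\dots,\pi(1)$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and $\sum_{a<k}1/a\le2\log k$, we get
\[
\E\exp\Bigl(\lambda\sum_{a<k}D_{\pi(a)}(\psi'_a)\Bigr)\le\exp\Bigl(\frac{72\lambda^2m\log k}{K}\Bigr)\qquad\text{for }0\le\lambda\le\frac1{4A}.
\]
By Jensen's inequality, the same bound holds when the sum is averaged over $\pi$. Chernoff's method then shows that, except with probability $e^{-x}$,
\[
\E_\pi\sum_{a<k}D_{\pi(a)}(\psi'_a)\le C\bigl(\sqrt{mx\log k/K}+Ax\bigr).
\]
For each $\pi$, the quantity $\sum_a|D_{\pi(a)}(\psi_a-\psi_a')|$ is at most $8Am\log k$, and it is nonzero with probability at most $k\alpha$. By Markov's inequality, except with probability $e^{-x}$, its average over $\pi$ is at most $8Amk\alpha e^x\log k\le CAx$. Here we used $mk\le2n$, $n\alpha e^x\le64$ and $\log k\le x$. Finally, $D(u_k)\le C(\sqrt{nx}+Ax)$ except with probability $e^{-x}$, by \eqref{eq:bousquet} given $S'$. Substituting into \eqref{eq:telescope} shows that, except with probability $3e^{-x}$,
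\begin{equation}\label{eq:T4}
T_4\le C\bigl(\sqrt{nx}+k\sqrt{mx\log k/K}+kAx\bigr).
\end{equation}

\emph{Step 5: balancing.} The exceptional events have total probability at most $(2k+4)e^{-x}\le4ke^{-x}$. Outside them, and on $\{\eta^2<2/J\}$, add \eqref{eq:T1}, \eqref{eq:T2}, \eqref{eq:T3} and \eqref{eq:T4}. By \eqref{eq:balance} and $Jm\le n$,
\[
W\le C\Bigl[\sqrt{\frac x{Jm}}+K\varrho+\sqrt{\frac{kx\log k}{nK}}+\frac1A\sqrt{\frac{kx}n}+\frac{Akx}{n}\Bigr].
\]
Take $K=(kx\log k/n)^{1/3}\varrho^{-2/3}$ and $A=(n/(kx))^{1/4}\ge1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}
\begin{proof}
We define $s$ as a randomly perturbed projection, averaged over the perturbation. The projection gives (i) and (ii), and the perturbation gives (iii).

Let $\Pi$ be the nearest-point map onto $K\cC$, and let $\|u\|_*:=\max_{v\in\cC}\ip uv$. For $z\in\cZ$, put $\chi_z:=\one_{\{z\}}/P(\{z\})$, so that $\ip{\chi_z}{u}=u(z)$. Let $\zeta,\zeta_1,\dots,\zeta_J$ be independent copies of $\sum_{i\le m}\varepsilon_i\chi_{Z_i}$. Set
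\[
t:=\frac1{K\varrho mJ},\qquad \xi_l:=t(\zeta_1+\dots+\zeta_l)\quad(0\le l\le J).
\]
Then $\E\|\xi_l\|_*\le\E\|\xi_J\|_*=tJm\,\rho(Jm)\le1/K$. With $\tau$ independent and uniform on $\{0,\dots,J-1\}$, define
\[
s(g):=\E\,\Pi(g+\xi_\tau)\in K\cC .
\]

(i) The map $s$ is $1$-Lipschitz because $\Pi$ is. Fix a value $\xi$ of $\xi_\tau$, and put $p:=\Pi(g+\xi)$ and $a:=g+\xi-p$. The optimality condition for $p$ says that $\ip au\le\ip ap$ for all $u\in K\cC$. Since $\ip{g-p}{p}\le\|g\|^2/4\le1/16$, we get
\begin{equation}\label{eq:dual}
0\le K\|a\|_*=\ip ap=\ip{g-p}{p}+\ip\xi p\le\tfrac1{16}+K\|\xi\|_* .
\end{equation}
In particular $-\ip{g-p}{p}\le K\|\xi\|_*$. Hence
\[
\|g-p\|^2=\|g\|^2-2\ip{g-p}{p}-\|p\|^2\le\tfrac14+2K\|\xi\|_* .
\]
Averaging over $\xi$ gives $\|r(g)\|^2\le9/4$.

(ii) Define $p'$ and $a'$ from $g'$ with the same $\xi$. Adding the two optimality conditions gives $\ip{a-a'}{p-p'}\ge0$. Since $g-g'=(a-a')+(p-p')$,
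\[
\|a-a'\|^2\le\ip{a-a'}{g-g'}\le b\bigl(\|a\|_*+\|a'\|_*\bigr).
\]
By \eqref{eq:dual}, the right-hand side has mean at most $17b/(8K)\le3b/K$. The claim follows from $r(g)-r(g')=\E(a-a')$ and Jensen's inequality.

(iii) Let $\Phi(u):=\max_{p\in K\cC}\{\ip up-\frac12\|p\|^2\}$. The maximum is attained at $\Pi(u)$, and $\nabla\Phi=\Pi$ is $1$-Lipschitz. Thus, for all $u,u',w$,
\begin{align*}
\Phi(u+w)&\ge\Phi(u')+\ip{u+w-u'}{\Pi(u')},\\
\Phi(u)&\le\Phi(u')+\ip{u-u'}{\Pi(u')}+\tfrac12\|u-u'\|^2 .
\end{align*}
Subtract the second inequality from the first. Take $u=g+\xi_\tau$, $u'=g'+\xi_\tau$ and $w=t\zeta$, and average over $\xi_\tau$. This gives
\[
t\ip{\zeta}{s(g')}-\tfrac12\|g'-g\|^2\le\E\bigl[\Phi(g+\xi_\tau+t\zeta)-\Phi(g+\xi_\tau)\,\big|\,\zeta\bigr].
\]
The right-hand side does not involve $g'$. Since $\xi_l+t\zeta$ has the law of $\xi_{l+1}$, its mean telescopes to
\[
\frac{\E\Phi(g+\xi_J)-\Phi(g)}{J}\le\frac{K\,\E\|\xi_J\|_*}{J}\le\frac1J .
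\]
Dividing by $t$, we obtain
\begin{equation}\label{eq:offset}
\E\sup_{g'\in\cB}\Bigl\{\sum_{i\le m}\varepsilon_is(g')(Z_i)-\tfrac12K\varrho mJ\|g'-g\|^2\Bigr\}\le K\varrho m .
\end{equation}
By Jensen's inequality, \eqref{eq:offset} remains true if the sum has only $m_j\le m$ terms. By \eqref{eq:contract}, it remains true with $\phi\circ s(g')$ in place of $s(g')$. Subtracting $\sum_i\varepsilon_i\phi(s(g)(Z_i))$ inside the supremum does not change the mean. Symmetrization, with the penalty split equally between the sample and its independent copy, bounds $\E U_j(g,\phi)$ by twice the resulting expression. Finally, $U_j(g,\phi)\ge0$ because $g'=g$ is allowed.
\end{proof}

\section{Proofs Omitted From Section~\ref{sec:lower}}\label{app:lower}
In this appendix, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are Euclidean. We state a rounding lemma, use it to prove Theorem~\ref{thm:lower} and Corollary~\ref{cor:signs}, and then prove the lemma.

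\begin{lemma}\label{lem:round}
For every $\sigma>0$ and integer $b\ge1$, there is a random map $Q:\mathbb Z^b\to\mathbb R^b$ with two properties. First, $Q(y)$ is Gaussian with mean $y$ and covariance $\sigma^2I_b$ for every $y$. Second, if $0<a\le1$ and $y,y_1,\dots,y_k\in\mathbb Z^b$ satisfy $\|y_j\|\le a\sigma$ for all $j$, then
\[
\PP\{Q(y-y_j)=Q(y)\text{ for all }j\}\ge1-3a\sqrt{2\log(k+1)} .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We build a randomized learner that rounds $B$ blocks of statistics separately. We bound its stability, its sampling error and its increment radius, and then fix its randomness. Several inequalities below use that $C_0$ is large.

\emph{The learner.} Let $b:=\lfloor\sigma^2/(B\Lambda)^2\rfloor$ and $p:=Bb$. Since $B\le\sigma/\Lambda^2$,
\begin{equation}\label{eq:p}
\frac{\Lambda^2}{2}\le\frac{\sigma^2}{2B\Lambda^2}\le p\le\frac{\sigma^2}{B\Lambda^2}\le k .
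\end{equation}
Let the features $z$ be uniform on $\{-1,1\}^p$, with the coordinates divided into $B$ blocks of size $b$. The response is zero and the loss is the absolute error, so a predictor with values in $[0,1]$ is its own loss function. Let $Q:\mathbb Z^p\to\mathbb R^p$ apply an independent copy of the map in Lemma~\ref{lem:round} to each block.

The learner cuts its training set into consecutive groups of $m$ observations. The \emph{vote} of a group is the coordinatewise sign of its sum, with $\operatorname{sign}0=0$. Let $\kappa:=1$ if $\nu\ge1/k$ and $\kappa:=0$ otherwise. Let $\gamma:=1/(\sigma\Lambda\sqrt p)$, and let $\phi$ be the projection onto $[-\frac12,\frac12]$. If the votes sum to $y$, the learner returns
\[
z\mapsto\tfrac12-\phi\bigl(\ip{w(y)}{z}\bigr),\qquad w(y):=\gamma\bigl(Q(y)-\kappa y\bigr).
\]
By symmetry, every such model has test error $\frac12$, so $R-h=W$. For a training set of size $n$, let $G_j$ be the sum of fold $j$ and let $y_j$ be its vote. Put $y:=\sum_jy_j$, $w:=w(y)$ and $w_j:=w(y-y_j)$. An increment is determined by $j$ and the votes, so there are at most $k3^{kp}\le k3^{k^2}$ increments.

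\emph{The set $\cT$.} Call a block \emph{broken} if $Q(y-y_j)$ and $Q(y)$ differ on it for some $j$. Apply Lemma~\ref{lem:round} with $a=1/(B\Lambda)\ge\sqrt b/\sigma$. Given the data, the blocks are broken independently, each with probability at most $1/(100B)$. Hence some block is broken with probability at most $1/100$, and more than $\Lambda$ blocks are broken with probability at most $100^{-\Lambda}$.

If $\kappa=0$, then $k\le2\sigma^2$. So, for either value of $\kappa$, each coordinate of $w/\gamma$ and of $w_j/\gamma$ is sub-Gaussian with variance proxy $3\sigma^2$. It exceeds $\sigma\sqrt\Lambda$ in absolute value with probability at most $2e^{-\Lambda/6}$. Given $Q$, let $\cT$ consist of the training sets with at most $\Lambda$ broken blocks and
\begin{equation}\label{eq:winf}
\|w\|_\infty,\ \|w_1\|_\infty,\ \dots,\ \|w_k\|_\infty\le(\Lambda p)^{-1/2}.
\end{equation}
A union bound gives $\PP(S\notin\cT)\le n^{-10}$, where the probability is over $S$ and $Q$. Note that \eqref{eq:winf} implies $\|w\|^2\le1/\Lambda$ and $\|w_j\|^2\le1/\Lambda$.

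\emph{Stability.} Suppose that no block is broken. Then $w_j-w=\gamma\kappa y_j$. If $\kappa=0$, all $k+1$ models coincide. If $\kappa=1$, then $\sigma^2\ge1/(2\nu)$, and
\[
\eta^2\le\max_j\|w_j-w\|^2\le\gamma^2p=(\sigma\Lambda)^{-2}\le\nu .
\]

\emph{The sampling error.} For $i\in\cN_j$, the vector $w_j$ is independent of $Z_i$. Hoeffding's inequality gives
\[
\PP\bigl\{\|w_j\|^2\le1/\Lambda,\ |\ip{w_j}{Z_i}|>\tfrac12\bigr\}\le2e^{-\Lambda/8}.
\]
So no held-out prediction is clipped, except with probability $1/100$. If none is clipped and no block is broken, then
\begin{equation}\label{eq:gap}
\frac{nW}{\gamma}=\sum_j\frac{\ip{w_j}{G_j}}{\gamma}
=\sum_j\|G_j\|_1+\Bigl\langle Q(y)-y,\sum_jG_j\Bigr\rangle+(1-\kappa)\sum_{j\ne l}\ip{y_l}{G_j}.
\end{equation}
We bound the unconditional moments of the right-hand side. A sum $G$ of $m$ independent signs satisfies $\E|G|\ge(\E G^2)^{3/2}/(\E G^4)^{1/2}\ge\sqrt{m/3}$. So the first term has mean at least $kp\sqrt{m/3}$ and variance at most $np$. The vector $Q(y)-y$ is independent of the data, so the second term has mean zero and variance $\sigma^2np\le knp$. The third term has mean zero. Its summands are uncorrelated unless they involve the same pair $\{j,l\}$, so its variance is at most $2k^2mp=2knp$.

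The total standard deviation is therefore at most $4k\sqrt{mp}$. Since $p\ge\Lambda^2/2$, Chebyshev's inequality shows that the right-hand side of \eqref{eq:gap} is at least $kp\sqrt m/2$, except with probability $1/100$. By \eqref{eq:p}, with probability at least $97/100$ no block is broken and
\begin{equation}\label{eq:success}
W\ge\frac{\gamma p}{2\sqrt m}=\frac{\sqrt p}{2\sigma\Lambda\sqrt m}\ge\frac1{3\Lambda^2\sqrt{Bm}} .
\end{equation}

\emph{The increment radius.} Fix any realization of $Q$, and let $N:=N(\nu)=\lceil m\sigma^2\rceil\le n$. By \eqref{eq:p}, $p/N\le1/(mB\Lambda^2)$. Consider an increment $v=f_T-f_{T,j}$ with $T\in\cT$, and put $u:=w_j-w$. The coordinates of $u$ are at most $2(\Lambda p)^{-1/2}$ in absolute value on the broken blocks and at most $\gamma$ elsewhere. Hence
\[
\|u\|_1\le3\sqrt{\Lambda p}/B,\qquad\|u\|^2\le5/B .
\]
Since $\phi$ is nondecreasing and $1$-Lipschitz,
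\begin{equation}\label{eq:lin}
|v(z)-\ip uz|\le|\ip uz|\;\one\bigl\{\max(|\ip wz|,|\ip{w_j}{z}|)>\tfrac12\bigr\}.
\end{equation}
Let $Z_1,\dots,Z_N$ now be fresh draws. The linear part $\ip uz$ contributes to the radius at most
\[
\frac{3\sqrt{\Lambda p}}{B}\;\E\Bigl\|\frac1N\sum_{i\le N}\varepsilon_iZ_i\Bigr\|_\infty
\le\frac{3\sqrt{\Lambda p}}{B}\sqrt{\frac{2\log(2p)}{N}}\le3(B^3m)^{-1/2}.
\]

To control the remainder \eqref{eq:lin}, let $\mathcal G$ be the event that
\[
\Bigl\|\sum_{i\in I}s_iZ_i\Bigr\|^2\le4|I|\Bigl(p+\frac{\Lambda|I|}{32}\Bigr)\qquad\text{for all }I\subseteq[N]\text{ and all signs }(s_i)_{i\in I}.
\]
A sum $G$ of $t$ independent signs satisfies $\E e^{G^2/(4t)}\le\sqrt2$. Markov's inequality and a union bound give
\[
\PP(\mathcal G^c)\le\sum_{t\ge1}(2N)^t\,2^{p/2}e^{-p-\Lambda t/32}\le n^{-10}.
\]
On $\mathcal G$, let $I$ be the set of $i$ with $|\ip w{Z_i}|>\frac12$. Choose $s_i=\operatorname{sign}\ip w{Z_i}$ and use $\|w\|^2\le1/\Lambda$. This gives $|I|^2/4\le4|I|p/\Lambda+|I|^2/8$, so $|I|\le32p/\Lambda$. The same holds for $w_j$. The indicator in \eqref{eq:lin} is thus nonzero at no more than $64p/\Lambda$ of the points. Using $\mathcal G$ once more, we have for every increment
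\[
\frac1N\sum_{i\le N}|v(Z_i)-\ip u{Z_i}|\le\frac{\|u\|}{N}\sqrt{4\cdot\frac{64p}{\Lambda}\cdot3p}\le\frac{p}{N\sqrt B}\le(B^3m)^{-1/2}.
\]
Since $|v|\le1$, the event $\mathcal G^c$ contributes at most $n^{-10}\le(B^3m)^{-1/2}$ to the radius. Adding the three contributions gives $\rho_\theta(N)\le\varrho$.

\emph{Fixing the randomness.} Apply Markov's inequality over $Q$. The conditional failure probability of the event in \eqref{eq:success} exceeds $1/4$ with probability at most $12/100$. The conditional probability of $\{S\notin\cT\}$ exceeds $n^{-6}$ with probability at most $n^{-4}$. Some realization of $Q$ avoids both, and it defines the required learner. The last inequality of the theorem holds because $(\varrho k/n)^{1/3}=5^{1/3}(Bm)^{-1/2}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:signs}}
\begin{proof}
Start from Theorem~\ref{thm:lower} with $\nu=0$ and $B=1$. Append to each observation an independent feature $U$, uniform on $[0,1]$, which is ignored in training. Given $n-m$ observations, the new learner returns $(z,U)\mapsto\one\{U\le f_{T,j}(z)\}$, where $f_{T,j}$ is the model of the old learner. Given $n$ observations, it computes these $k$ fold-deleted models. It returns their common value if they coincide, and the constant $\frac12$ otherwise.

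For every training set, the absolute value of each increment is identically $0$ or identically $\frac12$. Hence $c=0$ is valid. All test errors still equal $\frac12$. Given the original features, the new cross-validation error has the old one as its mean and has variance at most $1/(4n)$. It therefore exceeds the old one by more than $n^{-1/2}$ with probability at most $1/4$. Since $n^{-1/2}\le\sqrt{k/n}/(6\Lambda^2)$, the claim follows from Theorem~\ref{thm:lower}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
Let $\varphi_y$ be the Gaussian density with mean $y$ and covariance $\sigma^2I_b$. Following \citet{angel2019}, take a unit-rate Poisson process of points $(x,u,t)\in\mathbb R^b\times\mathbb R_+\times\mathbb R_+$. Among the points with $u\le\varphi_y(x)$, let $Q(y)$ be the $x$-coordinate of the one with the smallest $t$. Then $Q(y)$ has density $\varphi_y$.

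Put $y_0:=0$, and let $j$ range over $\{0,\dots,k\}$. All the values $Q(y-y_j)$ agree if the earliest point under $\max_j\varphi_{y-y_j}$ also lies under $\min_j\varphi_{y-y_j}$. This event has probability $\int\min_j\varphi_{y-y_j}\big/\int\max_j\varphi_{y-y_j}$.

Let $G$ be a standard Gaussian vector, and put $\omega:=\sqrt{2\log(k+1)}\ge1$ and
\[
X_j:=\log\frac{\varphi_{y-y_j}}{\varphi_y}(y+\sigma G)=-\frac{\ip G{y_j}}{\sigma}-\frac{\|y_j\|^2}{2\sigma^2}.
\]
By Jensen's inequality and the Gaussian maximal inequality, the numerator is $\E e^{\min_jX_j}\ge e^{-a\omega-a^2/2}$. With $\lambda:=\omega/a\ge1$, the denominator is
\[
\E\max_je^{X_j}\le\Bigl(\sum_j\E e^{\lambda X_j}\Bigr)^{1/\lambda}\le\exp\Bigl(\frac{\omega^2}{2\lambda}+\frac{\lambda a^2}{2}\Bigr)=e^{a\omega}.
\]
The ratio is at least $e^{-3a\omega}\ge1-3a\omega$.
\end{proof}

\end{document}
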